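\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propn}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A short convergence proof for the inexact projected gradient
method in quasiconvex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In vector optimization, objective values are compared by
means of a closed convex cone $K$. Bello Cruz, Bento, Bouza Allende
and Costa proved that, for a smooth $K$--quasiconvex objective, the
iterates of the inexact projected gradient method converge to a
stationary point under two standard assumptions. We give a short and
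self-contained proof of their theorem. One projection inequality
yields both a nonincreasing energy, which forces convergence, and the
stationarity of the limit. No series is summed, and no theorem on
extreme directions, quasi-Fej\'er sequences or stationarity of
accumulation points is needed. The proof also shows that the relative
error test of the method can be weakened to a sign test.
\end{abstract}

\noindent{\bf Keywords:} Projected gradient method; Vector
optimization; $K$--quasiconvexity; Armijo rule.

\medskip

\noindent{\bf Mathematics Subject Classification:} 90C26; 90C29;
65K05.

\section{Introduction}

When several criteria compete, one looks for a decision that no other
feasible decision strictly improves. If the outcomes are the values of
a function $F$ and improvement is described by a cone $K$, this is a
vector optimization problem. We deal with the $K$--quasiconvex case,
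in which the decisions doing at least as well as a given outcome form
a convex set.

Descent methods treat such problems without fixing weights for the
criteria beforehand; see \cite{FS,GI,GS}. The inexact projected
gradient method is due to Fukuda and Gra\~na Drummond \cite{FG}, who
proved its convergence for $K$--convex objectives. For quasiconvex
objectives and the componentwise order, exact methods were analyzed in
\cite{BLM,BFO}. Bello Cruz, Bento, Bouza Allende and Costa
\cite[Theorem 4.1]{BBBC} then covered inexact directions and general
cones. Their proof rests on four earlier results: a characterization
of $K$--quasiconvexity by extreme directions of the polar cone
\cite{BBP}, a summability lemma \cite[Lemma 3.6]{FG}, the convergence
theorem for quasi-Fej\'er sequences \cite{IST}, and the stationarity
of accumulation points \cite[Theorem 3.5]{FG}. Later analyses of
related methods \cite{AFP,BB,WWL} also combine a quasi-Fej\'er
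argument with a separate theorem on accumulation points.

Here we prove the theorem of \cite{BBBC}, in full generality, without
using or reproving these four results. We show that the squared
distance to a suitable point, plus one fixed linear functional of $F$,
does not increase along the iterates. This gives convergence. The
inequality behind this monotonicity then turns, in the limit, into the
definition of a stationary point.

The ingredients have precedents. Controlling the growth of the squared
distance by the decrease of the objective is the classical idea in the
scalar case \cite{BGIS,KM,Iusem}; see also \cite{AFP}. The closest
vector version known to us is in Bello Cruz and Bouza Allende
\cite{BB}, where, for convex problems with variable order, the
quasi-Fej\'er error is a sum of linear functionals of the decrease of
$F$. Proving convergence first and optimality afterwards is the order
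followed in \cite{BMPS} for convex multiobjective problems. The local
uniformity of the Armijo rule is a classical device; see \cite{Polak}.
Our contribution is to reduce the whole theorem to these elementary
ideas.

Section \ref{sec:prelim} fixes the notation and proves two small
lemmas. Section \ref{sec:alg} recalls the algorithm, and Section
\ref{sec:conv} contains the convergence proof. Section \ref{sec:final}
compares it with the earlier argument.

\section{Definitions and preliminary material}\label{sec:prelim}

Let $K\subsetneq\RR^m$ be a closed convex cone with nonempty interior.
(In \cite{BBBC} the cone is also pointed, which we do not need.) We
write $y\preceq_K y'$ for $y'-y\in K$, and $y\prec_K y'$ for
$y'-y\in\inte(K)$. Let $F:\RR^n\to\RR^m$ be continuously
differentiable, with Jacobian $J_F$, and let $C\subseteq\RR^n$ be
nonempty, closed and convex. The problem is
\[
\min\nolimits_K F(x),\quad\text{s.t. } x\in C,
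\]
and $x^*\in C$ is \emph{stationary} if no $z\in C$ satisfies
$J_F(x^*)(z-x^*)\prec_K0$.

Let $K^\star:=\{\omega:\langle\omega,y\rangle\ge0\text{ for all }y\in
K\}$. Following \cite{GS}, fix a compact set $G\subset
K^\star\setminus\{0\}$ whose convex hull generates the cone $K^\star$,
and put
\[
\varphi(y):=\max_{\omega\in G}\langle\omega,y\rangle .
\]
This function is continuous, positively homogeneous and nondecreasing
for $\preceq_K$. Moreover,
\begin{equation}\label{eq:sign}
\varphi(y)<0\iff y\prec_K0 .
\end{equation}
Indeed, the open set $\{\varphi<0\}$ lies in $-K^{\star\star}=-K$,
and a nonzero linear functional that is nonnegative on $K$ is positive
on $\inte(K)$.

\begin{lem}\label{lem:e}
There is $e\in\RR^m$ such that $0\le\varphi(y)\le\langle e,y\rangle$
for all $y\in K$.
\end{lem}
\begin{proof}
Take $p$ in the relative interior of $K^\star$. The affine hull of
$K^\star$ is a linear subspace containing the bounded set $G$, so
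$p-\varepsilon G\subset K^\star$ for some $\varepsilon>0$. Thus
$0\le\langle\omega,y\rangle\le\langle p/\varepsilon,y\rangle$ for all
$\omega\in G$ and $y\in K$. Put $e:=p/\varepsilon$.
\end{proof}

When $K=\RR^m_+$ and $G$ is the canonical basis, one can take
$e=(1,\dots,1)$.

We turn to the search directions. Fix $\hat\beta>0$ and define
\[
h_x(v):=\hat\beta\varphi(J_F(x)v)+\tfrac12\|v\|^2,
\]
a continuous function of $(x,v)\in\RR^n\times\RR^n$. For $x\in C$ let
$\theta(x):=\min_{v\in C-x}h_x(v)$, and note that $\theta(x)\le
h_x(0)=0$. The Euclidean projection onto $C-x$ is denoted by
$P_{C-x}$.

\begin{dfn}
Let $x\in C$ and $\sigma\in[0,1)$. A direction $v\in C-x$ is
$\sigma$--approximate at $x$ if $h_x(v)\le(1-\sigma)\theta(x)$. It is
s--compatible at $x$ if $v=P_{C-x}(-\hat\beta J_F(x)^T\omega)$ for
some $\omega\in\conv(G)$.
\end{dfn}

\begin{dfn}
$F$ is $K$--quasiconvex if each set $\{x\in\RR^n:F(x)\preceq_K y\}$,
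$y\in\RR^m$, is convex.
\end{dfn}

Quasiconvexity enters only through the following first-order property,
which is well known for scalar functions and for the componentwise
order; see, e.g., \cite[Lemma 2.6]{WWL}. The usual scalar proof works
for any closed cone.

\begin{lem}\label{lem:qc}
If $F$ is $K$--quasiconvex and $F(z)\preceq_K F(x)$, then
$J_F(x)(z-x)\preceq_K0$.
\end{lem}
\begin{proof}
The convex set $\{u:F(u)\preceq_K F(x)\}$ contains $x$ and $z$. Hence
$[F(x+t(z-x))-F(x)]/t\in-K$ for $t\in(0,1]$. Let $t\downarrow0$.
\end{proof}

\section{The inexact projected gradient algorithm}\label{sec:alg}

Besides $\hat\beta$, the method of \cite{FG,BBBC} has parameters
$\delta\in(0,1)$, $\tau>1$ and $\sigma\in[0,1)$. Its stepsizes are
chosen by the Armijo test
\begin{equation}\label{eq:armijo}
F(x+tv)\preceq_K F(x)+\delta tJ_F(x)v .
\end{equation}

\noindent{\bf Initialization:} Choose $x^0\in C$.

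\smallskip

\noindent{\bf Iterative step:} Choose a $\sigma$--approximate
direction $v^k$ at $x^k$, and stop if $h_{x^k}(v^k)=0$. Otherwise let
$t_k$ be the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ for which
\eqref{eq:armijo} holds at $(x^k,v^k)$, and put
$x^{k+1}:=x^k+t_kv^k$.

\medskip

\begin{propn}\label{prop:armijo}
Let $\bar v\ne0$ and $h_{\bar x}(\bar v)\le0$. Then $J_F(\bar x)\bar
v\prec_K0$, and there is $j\in\NN$ such that \eqref{eq:armijo} holds
with $t=\tau^{-j}$ for all $(x,v)$ near $(\bar x,\bar v)$.
\end{propn}
\begin{proof}
We have $\hat\beta\varphi(J_F(\bar x)\bar v)\le-\|\bar v\|^2/2<0$, so
\eqref{eq:sign} gives the first claim. Consider
\[
\frac{F(x+tv)-F(x)}{t}-\delta J_F(x)v .
\]
At $(\bar x,\bar v)$ this vector tends to $(1-\delta)J_F(\bar x)\bar
v$ as $t\downarrow0$, so it lies in the open set $-\inte(K)$ for some
$t=\tau^{-j}$. For this fixed $t$ it is continuous in $(x,v)$, and
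hence stays in $-\inte(K)$ near $(\bar x,\bar v)$.
\end{proof}

If the method does not stop at $x^k\in C$, then $\theta(x^k)\le0$
gives
\begin{equation}\label{eq:test}
v^k\ne0\quad\text{and}\quad h_{x^k}(v^k)\le0 .
\end{equation}
So $t_k$ exists by Proposition \ref{prop:armijo}, $x^{k+1}\in C$ by
convexity, and
\begin{equation}\label{eq:descent}
0\preceq_K-\delta t_kJ_F(x^k)v^k\preceq_K F(x^k)-F(x^{k+1}).
\end{equation}
If it stops at $x^k$, then $\theta(x^k)=0$, so
$h_{x^k}(t(z-x^k))/t\ge0$ for all $z\in C$ and $t\in(0,1]$. Letting
$t\downarrow0$ gives $\varphi(J_F(x^k)(z-x^k))\ge0$, and $x^k$ is
stationary by \eqref{eq:sign}.

\section{Convergence analysis}\label{sec:conv}

It remains to consider an infinite sequence $(x^k)_{k\in\NN}$
generated by the method. The hypotheses are those of \cite{BBBC}.

\medskip

\noindent{\bf Assumption 1.} The set $T:=\{z\in C:F(z)\preceq_K
F(x^k)\text{ for all }k\}$ is nonempty.

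\smallskip

\noindent{\bf Assumption 2.} For every $k$, the direction $v^k$ is
s--compatible at $x^k$.

\medskip

Let $\omega^k\in\conv(G)$ be given by Assumption 2. The variational
characterization of the projection says that $\langle v^k+\hat\beta
J_F(x^k)^T\omega^k,\,z-x^k-v^k\rangle\ge0$ for all $z\in C$. Since
$\langle\omega^k,\cdot\rangle\le\varphi$, we obtain
\begin{equation}\label{eq:key}
\langle v^k,x^k+v^k-z\rangle\le
\hat\beta\,\varphi\big(J_F(x^k)(z-x^k-v^k)\big)
\qquad\text{for all }z\in C .
\end{equation}
Both conclusions of the theorem come from this inequality. With $e$
as in Lemma \ref{lem:e} and $c:=2\hat\beta/\delta$, define the energy
\[
E_z(x):=\|x-z\|^2+c\,\langle e,F(x)-F(z)\rangle .
\]

\begin{lem}\label{lem:energy}
Let $F$ be $K$--quasiconvex and let Assumption 2 hold. Then, for all
$z\in T$ and $k\in\NN$,
\[
\|x^k-z\|^2\le E_z(x^k)\qquad\text{and}\qquad
E_z(x^{k+1})\le E_z(x^k).
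\]
\end{lem}
\begin{proof}
The first inequality follows from Lemma \ref{lem:e}, because
$F(x^k)-F(z)\in K$. The second is a rearrangement of
\begin{align*}
\|x^{k+1}-z\|^2&-\|x^k-z\|^2\\
&=2t_k\langle v^k,x^k-z\rangle+t_k^2\|v^k\|^2\\
&\le2t_k\langle v^k,x^k+v^k-z\rangle
 &&\text{as }0<t_k\le1,\\
&\le2\hat\beta t_k\,\varphi\big(J_F(x^k)(z-x^k-v^k)\big)
 &&\text{by \eqref{eq:key}},\\
&\le c\,\varphi\big(-\delta t_kJ_F(x^k)v^k\big)
 &&\text{by Lemma \ref{lem:qc}},\\
&\le c\,\varphi\big(F(x^k)-F(x^{k+1})\big)
 &&\text{by \eqref{eq:descent}},\\
&\le c\,\langle e,F(x^k)-F(x^{k+1})\rangle
 &&\text{by \eqref{eq:descent} and Lemma \ref{lem:e}}.\qedhere
\end{align*}
\end{proof}

\begin{thm}[{\cite[Theorem 4.1]{BBBC}}]\label{thm:main}
If $F$ is $K$--quasiconvex and Assumptions 1 and 2 hold, then
$(x^k)_{k\in\NN}$ converges to a stationary point.
\end{thm}
\begin{proof}
\emph{Convergence.} For $z\in T$, Lemma \ref{lem:energy} gives
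$\|x^k-z\|^2\le E_z(x^0)$, so the sequence has an accumulation point
$x^*\in C$. By \eqref{eq:descent}, $F(x^\ell)\preceq_K F(x^k)$ for
$\ell\ge k$. As $F$ is continuous and $K$ is closed, $x^*\in T$. Hence
$E_{x^*}(x^k)$ is nonincreasing, and along a subsequence it tends to
$E_{x^*}(x^*)=0$. Therefore $\|x^k-x^*\|^2\le E_{x^*}(x^k)\to0$.

\emph{Stationarity.} By \eqref{eq:test},
$\|v^k\|\le2\hat\beta\|J_F(x^k)\|\max_{\omega\in G}\|\omega\|$. So
$v^k\to\bar v$ along some subsequence, to which we now restrict $k$,
and $h_{x^*}(\bar v)\le0$. If $\bar v\ne0$, Proposition
\ref{prop:armijo} at $(x^*,\bar v)$ gives $j$ such that
$t_k\ge\tau^{-j}$ for large $k$. Then
$\|v^k\|\le\tau^j\|x^{k+1}-x^k\|\to0$, a contradiction. Thus $\bar
v=0$, and passing to the limit in \eqref{eq:key} yields
\[
0\le\varphi\big(J_F(x^*)(z-x^*)\big)\qquad\text{for all }z\in C .
\]
By \eqref{eq:sign}, $x^*$ is stationary.
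\end{proof}

For infinite sequences, $\sigma$--approximation was used only to
obtain \eqref{eq:test}. Theorem \ref{thm:main} therefore holds, with
the same proof, for a more permissive method: accept any
s--compatible $v^k$ with $h_{x^k}(v^k)\le0$, and stop only if $v^k=0$.
In the latter case $x^k$ is stationary by \eqref{eq:key}. This sign
test requires no information on $\theta(x^k)$, and it admits more
directions.

\begin{exa}
Let $C=\RR$, $F(x)=(x^2/2,\,x^2)$, $K=\RR^2_+$, $G=\{(1,0),(0,1)\}$,
$\hat\beta=1/4$ and $\delta=1/2$. At $x\ne0$ the weight $\omega=(0,1)$
gives the s--compatible direction $v=-x/2$, and $h_x(v)=0$. Since
$\theta(x)\le h_x(-x/4)=-x^2/32<0$, this direction is not
$\sigma$--approximate for any $\sigma<1$. It passes the sign test, the
step $t=1$ is accepted, and the iterates $x^k=2^{-k}x^0$ converge to
the stationary point $0$.
\end{exa}

\section{Final remarks}\label{sec:final}

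Beyond elementary calculus and compactness, we used three textbook
facts: $K^{\star\star}=K$ for a closed convex cone, a nonempty convex
subset of $\RR^m$ has a relative interior point, and the variational
characterization of the projection. The proof of \cite{BBBC} is
shortened in three places.

First, Lemma \ref{lem:qc} differentiates inside a level set of $F$
itself. This removes the theorem of \cite{BBP} and the decomposition
of $\omega^k$ into extreme directions.

Second, the single vector $e$ dominates all the weights $\omega^k$ on
$K$. The summability lemma, the expansion of $\omega^k$ in a basis and
the quasi-Fej\'er theorem are thereby replaced by the monotonicity of
one real sequence.

Third, stationarity is proved only for the limit, when
$x^{k+1}-x^k\to0$ is already known. The usual argument for arbitrary
accumulation points (see, e.g., \cite[Theorem 4.3]{BB}, which follows
\cite[Theorem 3.5]{FG}) works with the optimal value $\theta$ and
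treats vanishing and nonvanishing stepsizes separately. It applies
also without quasiconvexity or Assumption 2, but Theorem
\ref{thm:main} does not call for that generality. Here
\eqref{eq:key} is enough, together with Proposition
\ref{prop:armijo}, which also shows that the algorithm is well
defined.

Assumption 2 enters only through \eqref{eq:key}. Our argument does not
decide whether the whole sequence converges for $\sigma$--approximate
directions that are not s--compatible.

\end{document}
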